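# Norm-Bounded Time Optimal Rest-to-Rest Control of an Axisymmetric Body Switches Only in Principal Axis Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuity of the time optimal control is studied for rest-to-rest maneuvers of a rigid body whose control moment is bounded in the two-norm. For every axisymmetric body and every target attitude, an optimal control is shown to be real analytic throughout the maneuver, unless the maneuver is a bang-bang rotation about a fixed principal axis. The proof combines a conserved quantity of the multiplier equations with a Sturm comparison. The same alternative is established for sufficiently small rotations of any body whose mass does not lie in a plane. For such a body and a fixed non-principal target axis, the peak rate of the control is determined asymptotically as the angle tends to zero. In both settings, singular steps are excluded from sufficiently fine discrete extremals of a Lie group variational integrator, for non-principal targets and suitably bounded durations.

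## I. Introduction

A minimum time spacecraft slew is commonly pictured as full acceleration followed by an abrupt reversal of the control moment. Whether this jump actually occurs matters to the actuators that must produce it, and to shooting methods, whose equations are not smooth at a jump.

When each component of the moment is bounded separately, bang-bang solutions with several switches are well documented [2]. Lee, Leok and McClamroch [1] bound the two-norm instead. They derive necessary conditions on $\mathrm{SO}(3)$ and show that the multiplier which determines the control cannot vanish on an interval. They assume the corresponding property in discrete time. This leaves the possibility of isolated zeros, at which the moment reverses.

The local structure of such zeros is understood. Agrachev and Biolo [3] show, under a nondegeneracy condition, that extremals with control in a ball switch at most once locally. Caillau, Féjoz, Orieux and Roussarie [4] stratify the nearby flow for two-input systems and exhibit logarithmic singularities. Noakes [5] derives equations and first integrals that cover a body with three equal moments of inertia. For certain ellipsoidal constraints, Levskii [6] finds that the optimal moment stays parallel to a line fixed in space. These results do not identify the target attitudes that require a switch in the problem of [1]. Nor is it enough to observe that a generic curve in $\mathbb R^3$ misses the origin: for three equal moments, and in the linearized problem for any body, *every* optimal rest-to-rest maneuver switches.

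This paper asks which rest-to-rest maneuvers have a discontinuous optimal control. The results are as follows.

(i) For an axisymmetric body and rotations of any size, only bang-bang rotations about a principal axis do (Theorem 1).

(ii) The same holds for sufficiently small rotations of any nonplanar body (Theorem 2). For a fixed non-principal target axis and angle $\theta\to0$, the moment instead turns continuously, with a normalized peak rate proportional to $\log(1/\theta)/\theta$ (Theorem 3).

(iii) In these two settings, the discrete-time assumption of [1] holds for non-principal targets, provided that the duration is suitably bounded and the number of steps is large (Theorem 4).

Large rotations of a body with three distinct moments are not settled here.

Section II puts the necessary conditions in inertial form. Section III treats axisymmetric bodies, Section IV small rotations, and Section V the discrete problem. An example follows in Section VI.

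## II. Rest-to-Rest Time Optimal Control

### A. Equations of Motion

The attitude $R\in\mathrm{SO}(3)$ and the body angular velocity $\Omega\in\mathbb R^3$ satisfy

$$
J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega, \tag{1}
$$

where $J$ is symmetric and positive definite, and $\hat xy=x\times y$. A *principal axis* is any eigenvector of $J$. We also use

$$
J_d=\tfrac12\operatorname{tr}[J]\,I-J,\qquad D=\frac{2JJ_d}{\det J}.
$$

The matrix $J_d$ is the second moment of the mass distribution, so it is nonsingular unless the mass lies in a plane.

### B. Optimal Control Problem

Let $R_f=\exp(\theta\hat v)$ with $\|v\|=1$ and $0<\theta\le\pi$. The problem is to steer (1) from $(I,0)$ to $(R_f,0)$ in the least time $t_f$, using a measurable control with $\|u\|\le\bar u$.

Turning about $v$ with angular acceleration $\pm4\theta/t_f^2$ requires a moment of at most $4\|J\|\theta(1+\theta)/t_f^2$. The problem is therefore feasible, and the minimum time is $O(\sqrt\theta)$ uniformly in $v$. An optimal control exists by Filippov's theorem [7].

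By the maximum principle [7], in the form given in [1], an optimal maneuver admits multipliers $(\lambda^\Omega,\lambda^R)\ne(0,0)$ such that

$$
J(\dot\lambda^\Omega+\Omega\times\lambda^\Omega)=J\Omega\times\lambda^\Omega-\lambda^R,\qquad
\dot\lambda^R+\Omega\times\lambda^R=0, \tag{2}
$$

$$
u\cdot\lambda^\Omega=-\bar u\,\|\lambda^\Omega\|\quad\text{almost everywhere}. \tag{3}
$$

An *extremal* is an admissible rest-to-rest trajectory of positive duration with such multipliers. A *switch* is a zero of $\lambda^\Omega$. A *principal maneuver* has $u=\bar ua$ on the first half of $[0,t_f]$ and $u=-\bar ua$ on the second half, where $a$ is a unit principal axis.

In the derivations, time is scaled so that $\bar u=1$.

### C. Necessary Conditions in the Inertial Frame

Define $L=RJ\Omega$, $P=R\lambda^\Omega$ and $m=-R\lambda^R$. By (2), $m$ is constant and

$$
\mu:=RJR^T\dot P=m+L\times P. \tag{4}
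$$

Condition (3) gives $\dot L\times P=0$, so $\dot\mu=L\times\dot P$.

*Second order equation:* For $\xi=R^T\dot P$, the last equation reads $J\dot\xi+\Omega\times J\xi=J\Omega\times\xi$. The identity $J(x\times y)+Jx\times y+x\times Jy=\operatorname{tr}[J]\,x\times y$ turns it into

$$
J(\dot\xi+\Omega\times\xi)=2\,\Omega\times J_d\xi .
$$

Since $J^{-1}(x\times y)=(Jx\times Jy)/\det J$, we obtain

$$
\ddot P=L\times RDR^T\dot P. \tag{5}
$$

*Switches:* If $\dot P$ vanished at one time, (5) would make $P$ constant. A zero constant gives trivial multipliers, and a nonzero constant gives $L(t_f)\ne0$. Hence $\dot P$ never vanishes. The zeros of $P$ are thus simple and finite in number, and away from them

$$
\dot L=-P/\|P\|. \tag{6}
$$

By (5) and (6), $H=\|P\|+\dot P\cdot L$ is constant, and $\frac{d}{dt}(P\cdot L)=H-2\|P\|$. The rest conditions give

$$
\|P(0)\|=\|P(t_f)\|=H=\frac{2}{t_f}\int_0^{t_f}\|P\|\,dt>0. \tag{7}
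$$

Every switch is therefore interior, and the control jumps to its negative there. If there is no switch, the extremal solves an analytic differential equation, and $u$ is real analytic on $[0,t_f]$.

## III. Axisymmetric Rigid Body

Let $J=\operatorname{diag}[J_t,J_t,J_a]$. We choose units in which $\bar u=J_t=1$, so that $J^{-1}=I+\kappa e_3e_3^T$ for a constant $\kappa$.

### A. Reduced Equations

We use the familiar rotating frame in which Euler's equations become those of a sphere; see, for example, [8]. Define $Q$ by $\dot Q=\hat LQ$, $Q(0)=I$, and set

$$
\ell=Q^TL,\qquad p=Q^TP,\qquad M=Q^Tm .
$$

With $e=Re_3$, the inertial angular velocity is $L+\kappa(L\cdot e)e$. Hence $\dot e=L\times e$, $e=Qe_3$, and

$$
R=Q\exp\Big(\kappa\int_0^t\ell\cdot e_3\,dt\;\hat e_3\Big). \tag{8}
$$

By (4), $\dot P=\mu+\kappa(\mu\cdot e)e$. It follows that

$$
\tfrac{d}{dt}(\mu\cdot e)=(L\times\mu)\cdot e+\mu\cdot(L\times e)=0 .
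$$

Thus $C=\kappa(\mu\cdot e)e_3$ is a constant vector, and

$$
\dot\ell=-p/\|p\|,\qquad \dot p=M+C,\qquad \dot M=M\times\ell . \tag{9}
$$

In these variables, $H=\|p\|+\dot p\cdot\ell$ and $Q^T\mu=M-p\times\ell$.

### B. Bound on the Maneuver Time

Given $x\in\mathbb R^3$, apply a unit inertial moment along $x$ for the time $\sqrt{\|x\|}$, and then the opposite moment for the same time. By (8), the body comes to rest at

$$
\Phi(x)=\exp(\hat x)\exp(\kappa x_3\hat e_3).
$$

We show that $\Phi$ maps the ball $\|x\|\le2\pi$ onto $\mathrm{SO}(3)$.

Suppose that $R_fe_3\ne e_3$, and let $q_f$ be a unit quaternion for $R_f$. The quaternion curve $q_f\exp(-\psi e_3/2)$, $\psi\in\mathbb R$, avoids $-1$. It therefore equals $\exp(x(\psi)/2)$ for a continuous function $x(\psi)$ with $\|x(\psi)\|<2\pi$. The function $\psi-\kappa x_3(\psi)$ takes both signs, and at a zero of it $\Phi(x(\psi))=R_f$. The remaining targets follow by compactness.

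Consequently, every optimal maneuver satisfies

$$
t_f\le2\sqrt{2\pi}<2t_*,\qquad t_*:=40^{1/4}, \tag{10}
$$

because $4\pi^2<40$.

### C. A Conserved Quantity

Consider an extremal with a switch at $t_0$, and scale the multipliers so that $\|\dot p(t_0)\|=1$. Both $\|M\|$ and $C\cdot(M-p\times\ell)$ are constant. Expanding $\|\dot p\|^2=\|M+C\|^2$ therefore gives

$$
\|\dot p\|^2-2C\cdot(p\times\ell)=1. \tag{11}
$$

By (9), $p\cdot\ddot p=-(\dot p-C)\cdot(p\times\ell)$. Eliminating $C$ with (11), we find

$$
2p\cdot\ddot p=\|\dot p\|^2-1-2\dot p\cdot(p\times\ell). \tag{12}
$$

The inertia ratio does not appear in (12), which allows all axisymmetric bodies to be treated at once.

*Signed magnitude of the multiplier:* The function $p$ is $C^2$ and its zeros are simple. We can thus write $p=rn$ on $[0,t_f]$, where $n$ is a $C^1$ unit vector and the scalar $r$ changes sign at each switch. Since $\dot r=\dot p\cdot n$, the function $r$ is $C^2$. Choose the overall sign so that $\dot r(t_0)=1$. Then

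$$
\dot\ell=\pm n,\qquad |r(0)|=|r(t_f)|=H=n(t_0)\cdot\ell(t_0). \tag{13}
$$

Using $\|\dot p\|^2=\dot r^2+r^2\|\dot n\|^2$ and $p\cdot\ddot p=r\ddot r-r^2\|\dot n\|^2$, equation (12) becomes

$$
2r\ddot r-\dot r^2+1=4Wr^2,\qquad
W:=\tfrac34\|\dot n\|^2-\tfrac12\,\dot n\cdot(n\times\ell). \tag{14}
$$

*Invariant:* Equation (14) is of Ermakov–Pinney type [9], and we use the associated invariant of Ermakov and Lewis [10]. Define the continuous function $Z=\ddot r/2-Wr$. Where $r\ne0$, we have $Z=(\dot r^2-1)/(4r)$, and hence $\dot Z=W\dot r$. For any solution of

$$
\ddot\chi=W\chi, \tag{15}
$$

differentiation now shows that

$$
\mathcal I=r\dot\chi^2-\dot r\chi\dot\chi+Z\chi^2 \tag{16}
$$

is constant between switches. By continuity, it is constant on $[0,t_f]$.

### D. A Comparison Inequality

The coefficient $W$ may be negative. The next lemma controls its effect, starting from an end where the body is at rest.

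**Lemma.** *Let $b>0$, and let $n$ be a $C^1$ unit vector on $[0,b]$. Let $\ell$ be Lipschitz, with $\ell(0)=0$, $\dot\ell(t)=\pm n(t)$ almost everywhere, and $b+\|\ell(b)\|\le2t_*$. Define $W$ as in (14), and let $\chi$ solve (15) with $\chi(0)=0$, $\dot\chi(0)=1$. Then $\chi(b)>0$ and*

$$
\chi(b)\dot\chi(b)\ge|n(b)\cdot\ell(b)|. \tag{17}
$$

*Equality implies that $n$ is constant and $\|\ell(b)\|=b$.*

*Proof.* The hypotheses give $\|\ell(t)\|\le V(t):=\min\{t,\,2t_*-t\}$.

*A weight function:* We first construct a continuous, piecewise smooth function $G$ on $(0,2t_*]$ such that

$$
\dot G+\frac{4V^2}{3t^2}G^2+\frac{t^2}{12}\le0. \tag{18}
$$

For $t\le t_*$, put $y=t^4/40\le1$ and $d=(8y+y^2)/9\le y$, and define

$$
G=\frac{3(1-d)}{4t}\ge0 .
$$

The left side of (18) equals $3(d^2-y^2)/(4t^2)$, which is nonpositive.

For $t=t_*(1+s)$ with $0\le s\le1$, define

$$
G=-\frac{5s(1+s)}{t_*}.
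$$

With $q=s(1-s)\le1/4$, the left side of (18) equals $-5(1+2q-20q^2)/(3t_*^2)$. This is negative, since $20q^2\le5q<1+2q$. Both definitions give $G(t_*)=0$.

*A subsolution:* Let $\alpha=\|n\times\ell\|$ and $\ell_\perp=\ell-(n\cdot\ell)n$. Since $\frac{d}{dt}(n\times\ell)=\dot n\times\ell$, we have $\alpha=O(t^2)$ near zero and

$$
\tfrac{d}{dt}\alpha^2=-2(n\cdot\ell)(\dot n\cdot\ell_\perp).
$$

Define

$$
X=\frac1t+\frac{G\alpha^2}{t^2},\qquad
z=\frac{2G}{t^2}(n\cdot\ell)\,\ell_\perp-\frac12\,n\times\ell .
$$

The vectors $\ell_\perp$ and $n\times\ell$ are orthogonal and both have length $\alpha$. Completing the square gives

$$
\begin{aligned}
W-\dot X-X^2
&=\tfrac34\|\dot n\|^2+\dot n\cdot z-\frac{\dot G\alpha^2}{t^2}-\frac{G^2\alpha^4}{t^4}\\
&=\tfrac34\big\|\dot n+\tfrac23z\big\|^2
-\frac{\alpha^2}{t^2}\Big\{\dot G+\frac{G^2}{t^2}\Big(\tfrac43(n\cdot\ell)^2+\alpha^2\Big)+\frac{t^2}{12}\Big\}.
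\end{aligned}
$$

This is nonnegative by (18), because $(n\cdot\ell)^2+\alpha^2\le V^2$.

Since $G\alpha^2/t^2=O(t)$ near zero, the function

$$
\phi(t)=t\exp\int_0^t\frac{G(\tau)\alpha(\tau)^2}{\tau^2}\,d\tau
$$

satisfies $\phi(0)=0$, $\dot\phi(0)=1$, $\dot\phi=X\phi$ and $\ddot\phi\le W\phi$. As long as $\chi>0$, the Wronskian $\dot\chi\phi-\chi\dot\phi$ is nondecreasing from zero, so $\chi/\phi$ is nondecreasing from one. Hence $\chi$ cannot return to zero, and

$$
\chi\ge\phi>0,\qquad \dot\chi\ge X\chi\qquad\text{on }(0,b]. \tag{19}
$$

*The case $b\le t_*$:* Here $G\ge0$, so (19) gives

$$
\chi(b)\dot\chi(b)\ge b\ge\|\ell(b)\|\ge|n(b)\cdot\ell(b)|.
$$

Equality forces $\|\ell(b)\|=b$. Then $\dot\ell$ is constant, and so is $n$ by continuity.

*The case $b>t_*$:* We show that (17) is strict. At $t=t_*(1+s)$,

$$
\beta(s):=\frac{|G|V^2}{t}=5s(1-s)^2\le\frac{20}{27}<\frac34 .
$$

Thus $G\alpha^2/t^2\ge-3/(4t)$ on $[t_*,b]$, and $X(b)>0$. If $\ell(b)=0$, strictness follows from (19).

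Otherwise write $b=t_*(1+s)$ with $0<s<1$, and put $\beta=\beta(s)$ and $c=|n(b)\cdot\ell(b)|/\|\ell(b)\|$. Then

$$
\phi(b)^2\ge\frac{b^2}{(1+s)^{3/2}},\qquad
bX(b)\ge1-\beta+\beta c^2,\qquad
b\ge\frac{1+s}{1-s}\|\ell(b)\| .
$$

Combining these with (19) and $(1+s)(1-s)<1$, we obtain

$$
\chi(b)\dot\chi(b)>\frac{1-\beta+\beta c^2}{\sqrt{1-s}}\,\|\ell(b)\| .
$$

It remains to check that $1-\beta+\beta c^2\ge c\sqrt{1-s}$.

If $\beta\le1/2$, the left side is at least $(1+c^2)/2\ge c$. If $\beta>1/2$, it is at least

$$
2c\sqrt{\beta(1-\beta)}=c\sqrt{1-(2\beta-1)^2}.
$$

Here $0<2\beta-1<1/2$. We also have $2\beta-1\le2s$. This is immediate for $s\ge1/4$, and for $s<1/4$ it follows from

$$
2s-(2\beta-1)=(1-4s)^2+s^2(4-10s).
$$

Multiplying the two bounds gives $(2\beta-1)^2\le s$, as required. ∎

### E. Extremals with a Switch

We return to the extremal of Section III-C and assume $t_f\le2t_*$. Let $\chi_-$ and $\chi_+$ solve (15) with

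$$
\chi_-(0)=0,\quad\dot\chi_-(0)=1,\qquad \chi_+(t_f)=0,\quad\dot\chi_+(t_f)=-1 .
$$

Since $\|\ell(t_0)\|\le\min\{t_0,t_f-t_0\}$, the lemma applies on $[0,t_0]$. It also applies on $[0,t_f-t_0]$ to the reversed pair $n(t_f-t)$, $-\ell(t_f-t)$, whose coefficient is $W(t_f-t)$. With (13), it gives

$$
\chi_\pm>0,\qquad \chi_-\dot\chi_-\ge H,\qquad -\chi_+\dot\chi_+\ge H\qquad\text{at }t_0. \tag{20}
$$

Now evaluate (16) for each solution, first at its own end of the maneuver and then at $t_0$. This yields

$$
\begin{aligned}
Z(t_0)\chi_-(t_0)^2&=r(0)+\chi_-(t_0)\dot\chi_-(t_0)\ge0,\\
Z(t_0)\chi_+(t_0)^2&=r(t_f)+\chi_+(t_0)\dot\chi_+(t_0)\le0 .
\end{aligned}
$$

Hence $Z(t_0)=0$, and both bounds involving $H$ in (20) are equalities. By the lemma, $n$ is constant, $t_0=t_f/2$, and $\ell=\min\{t,t_f-t\}\,n$.

*The axis is principal:* Since $p\times\ell=0$, equation (11) gives $\dot p=n$. Thus $M=n-C$ is constant, and (9) implies $M\times n=0$. Also $M=Q^T\mu$, so

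$$
n=M+\kappa(M\cdot e_3)e_3=J^{-1}M .
$$

Therefore $Jn$ is parallel to $n$. Since $\dot Q=Q\hat\ell$, the rotation $Q$ fixes $n$, and $L=\ell$. This is the angular momentum history of the principal maneuver about $n$, and it determines the motion uniquely.

*Optimality of principal maneuvers:* Every rest-to-rest maneuver has $\int\|L\|\,dt\le t_f^2/4$. If $v\perp e_3$, the vector $e$ must move through the angle $\theta$, and $\|\dot e\|\le\|L\|$. If $v=\pm e_3$ and $J_a\le1$, then $\theta\le\int\|\Omega\|\,dt$ and $\|\Omega\|\le\|L\|/J_a$. In each case the principal maneuver attains the resulting lower bound on $t_f$.

Together with (10), this proves the main result, stated here in the original units.

**Theorem 1.** *Let $J=\operatorname{diag}[J_t,J_t,J_a]$ with $J_t,J_a>0$.*

- *An extremal with $t_f\le2\cdot40^{1/4}\sqrt{J_t/\bar u}$ that has a switch is a principal maneuver.*
- *For every target $R_f$, each time optimal rest-to-rest maneuver either is a principal maneuver or has a control that is real analytic on $[0,t_f]$.*
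- *If $J_a\le J_t$, an optimal control with a jump exists if and only if $R_f$ is a rotation about a principal axis.*

## IV. Small Rotations of a General Rigid Body

The constants in the estimates of this section depend only on $J$. Since $\|L\|\le t_f/2$, equations (1) and (5) show that on a short extremal $R$ changes by $O(t_f^2)$. So does $\dot P$, once it is normalized to unit length at one time.

### A. Extremals with a Switch

Assume $\det J_d\ne0$, and work in principal coordinates. Then

$$
D_1-D_2=\frac{2(J_d)_3(J_2-J_1)}{\det J},
$$

and cyclically, so $D$ and $J$ have the same eigenspaces.

Suppose that a short extremal has a switch at $t_0$. Rotate the inertial frame so that $R(t_0)=I$, normalize $n=\dot P(t_0)$ to unit length, and put $g=n\times Dn$. Then

$$
\|g\|^2=\sum_{i<j}(D_i-D_j)^2n_i^2n_j^2 .
$$

Choose $i$ with $n_i^2\ge1/3$, and let $a$ be the normalized projection of $n$ on the eigenspace of $D_i$. It is a principal axis, and $\|n-a\|=O(\|g\|)$.

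Define $\delta=\max_t\{\|\dot P-n\|+\|Ra-a\|\}$. Then $P=(t-t_0)(n+O(\delta))$. Integrating (6) from either end gives

$$
L=\rho(t)\,(n+O(\delta)),
$$

where $\rho=t$ for $t<t_0$ and $\rho=t_f-t$ for $t>t_0$.

Let $S$ be $D$ or $J^{-1}$, with $Sa=\sigma a$. Then

$$
(RSR^T-S)n=(RSR^T-\sigma I)(a-Ra)+(RSR^T-S)(n-a)=O(\delta+t_f^2\|g\|).
$$

Substituting into (5) and into $\frac{d}{dt}(Ra)=(RJ^{-1}R^TL)\times Ra$, we obtain

$$
\ddot P=\rho\,\{g+O(\delta+t_f^2\|g\|)\},\qquad
\tfrac{d}{dt}(Ra)=\rho\,O(\delta+\|g\|). \tag{21}
$$

Integration from $t_0$ gives $\delta=O(t_f^2(\delta+\|g\|))$. Hence $\delta=O(t_f^2\|g\|)$ for small $t_f$.

If $g\ne0$, equation (21) now gives $g\cdot\ddot P>0$ almost everywhere, once $t_f$ is below a threshold independent of $g$. Both $g\cdot P$ and $g\cdot\dot P$ vanish at $t_0$, so $g\cdot P>0$ for $t\ne t_0$. By (6), $g\cdot L(t_f)<0$, contradicting the rest condition.

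Therefore $g=0$, $n=a$ and $\delta=0$. It follows that $P=(t-t_0)a$ and $Ra=a$, which describes a principal maneuver. Since the minimum time is $O(\sqrt\theta)$, we have the following result.

**Theorem 2.** *Let $\det J_d\ne0$. There is $\bar t>0$, depending on $J$ and $\bar u$, such that every extremal with $t_f\le\bar t$ that has a switch is a principal maneuver. Consequently, there is $\theta_0(J)>0$ such that, for $\theta\le\theta_0$ and every axis $v$, each optimal maneuver is a principal maneuver or has a real analytic control.*

### B. Rate of the Continuous Reversal

Assume again that $\det J_d\ne0$. Fix a non-principal unit vector $v$, and define

$$
n=\frac{Jv}{\|Jv\|},\qquad g=n\times Dn,\qquad \gamma=\|Jv\|\,\|g\|>0 . \tag{22}
$$

Consider any optimal maneuvers to $\exp(\theta\hat v)$ as $\theta\to0$, and put $b=t_f/2$, so that $b\to0$.

*Leading order motion:* Let $t_0$ minimize $\|P\|$; it is interior by (7). Put $c=P(t_0)$ and $\tau=t-t_0$, and normalize $\nu=\dot P(t_0)$ to unit length. Then $c\perp\nu$, and

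$$
P=c+\tau\nu+O(b^2|\tau|),\qquad
\|P\|=\sqrt{\|c\|^2+\tau^2}\,(1+O(b^2)). \tag{23}
$$

The rest conditions require

$$
\int_0^{t_f}\frac{P}{\|P\|}\,dt=0. \tag{24}
$$

In particular $c\cdot P$ vanishes somewhere, so $\|c\|=O(b^3)$. Hence $P/\|P\|$ differs from $\operatorname{sgn}(\tau)\nu$ by $o(b)$ in $L^1$. From (24) and (6),

$$
t_0=b+o(b),\qquad L=(b-|\tau|)\nu+o(b)\quad\text{uniformly}.
$$

Integrating the kinematics gives $\theta v=b^2(J^{-1}\nu+o(1))$. Thus $\nu\to n$ and $b^2\sim\theta\|Jv\|$.

*Distance of the multiplier from zero:* Integrating (5) twice now yields

$$
P=c+\tau\nu+\tau^2\Big\{\Big(\frac b2-\frac{|\tau|}6\Big)g+o(b)\Big\}.
$$

We substitute this into (24) and project orthogonally to $\nu$. By (23), the last term contributes

$$
g\int_{-b}^{b}|\tau|\Big(\frac b2-\frac{|\tau|}6\Big)d\tau+o(b^3)=\frac7{18}b^3g+o(b^3).
$$

This must be cancelled by the term containing $c$, so $c\ne0$. With $\eta=\|c\|/b\to0$, equation (23) gives $\int dt/\|P\|\sim2\log(1/\eta)$. Therefore

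$$
\eta\log(1/\eta)\sim\tfrac7{36}\gamma\theta ,
$$

and in particular $\log(1/\eta)\sim\log(1/\theta)$.

Finally, $\max\|P\|\sim b$. The speed of the unit vector $P/\|P\|$ is at most $\|\dot P\|/\|c\|$, with equality at $t_0$. Passing to the body frame changes this speed by at most $\|\Omega\|=O(b)$. Hence $t_f\max\|\dot u\|\sim2/\eta$. These estimates are summarized as follows.

**Theorem 3.** *Let $\det J_d\ne0$, let $v$ be a fixed non-principal unit vector, and define $\gamma$ by (22). As $\theta\to0$, the optimal maneuvers to $\exp(\theta\hat v)$ satisfy*

$$
\frac{\min_t\|\lambda^\Omega\|}{\max_t\|\lambda^\Omega\|}\sim\frac{7\gamma}{36}\,\frac{\theta}{\log(1/\theta)},
\qquad
\frac{t_f}{\bar u}\max_t\|\dot u\|\sim\frac{72}{7\gamma}\,\frac{\log(1/\theta)}{\theta}.
$$

## V. Discrete-Time Singular Steps

The Lie group variational integrator used in [1], with $N$ steps of size $h$, is

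$$
h\widehat{J\Omega_k}=F_kJ_d-J_dF_k^T,\qquad R_{k+1}=R_kF_k,\qquad
J\Omega_{k+1}=F_k^TJ\Omega_k+hu_{k+1}, \tag{25}
$$

where $F_k\in\mathrm{SO}(3)$ is the solution near the identity. Put

$$
\mathcal B_k=hF_k^T\{\operatorname{tr}[F_kJ_d]I-F_kJ_d\}^{-1},\qquad
\zeta_k=\tfrac12(\operatorname{tr}[F_k]I-F_k)\lambda^R_k .
$$

The discrete multiplier equations and optimality condition of [1] take the form

$$
\lambda^\Omega_{k-1}=\big(F_k-\mathcal B_k^T\widehat{F_k^TJ\Omega_k}\big)\lambda^\Omega_k+\mathcal B_k^T\zeta_k,\qquad
\zeta_{k-1}=F_k\zeta_k, \tag{26}
$$

$$
u_{k+1}\cdot\lambda^\Omega_k=-\bar u\|\lambda^\Omega_k\| . \tag{27}
$$

A *discrete extremal* is an admissible rest-to-rest solution of (25)–(27) with nontrivial multipliers. A step is *singular* if $\lambda^\Omega_k=0$, in which case (27) does not determine the control.

Consider discrete extremals to a fixed target $R_f\ne I$, with $N\to\infty$ and $Nh\le\bar t$, each having a singular step. By (25), $\|J\Omega_k\|\le\bar u\bar t$. Hence, uniformly in $k$,

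$$
F_k=I+h\hat\Omega_k+O(h^2),\qquad \mathcal B_k=hJ^{-1}+O(h^2). \tag{28}
$$

Normalize $(\lambda^\Omega_0,\zeta_0)$ to unit length. Each step of (26) is a linear map $I+O(h)$, so the multiplier pair stays bounded and bounded away from zero. The piecewise linear interpolants of the states and multipliers are uniformly Lipschitz.

Rescale the time intervals to $[0,1]$. Along a subsequence, the interpolants converge uniformly, the controls converge weakly-$*$, and $Nh\to t_f$. Here $t_f>0$ because $R_f\ne I$. By (28), the limit satisfies (1) and (2), and (27) passes to (3). The limit is thus an extremal to $R_f$, and its multiplier $\lambda^\Omega$ has a zero. Theorems 1 and 2 give the following conclusion.

**Theorem 4.** *Suppose that $J$ is axisymmetric and $\bar t=2\cdot40^{1/4}\sqrt{J_t/\bar u}$, or that $\det J_d\ne0$ and $\bar t$ is as in Theorem 2. If $R_f$ is not a rotation about a principal axis, there is $N_0$ such that no discrete extremal to $R_f$ with $N\ge N_0$ and $Nh\le\bar t$ has a singular step.*

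The restriction on the target cannot be dropped. For a unit principal axis $a$, odd $N\ge3$ and small $h$, the control sequence $\bar ua,\dots,\bar ua,0,-\bar ua,\dots,-\bar ua$ defines a discrete extremal. Its multipliers are $\zeta_k=-a$ and an increasing multiple $\lambda^\Omega_k$ of $a$ that vanishes at the middle step.

## VI. Example

The elliptic cylinder considered in [1] has $J=\operatorname{diag}[0.04,0.19,0.17]\ \mathrm{kg\,m^2}$. Then $J_d=\operatorname{diag}[0.16,0.01,0.03]\ \mathrm{kg\,m^2}$ is nonsingular, so Theorems 2 and 3 apply. For the axis $v=[1,1,1]/\sqrt3$ used there, (22) gives $\gamma\approx0.378$. The optimal control is analytic for all sufficiently small angles, and the coefficient of $\log(1/\theta)/\theta$ in its normalized peak rate is approximately $27.2$.

This body has three distinct moments, so the theorems make no assertion about the $120^\circ$ and $180^\circ$ maneuvers computed in [1]. For a circular cylinder aligned with a coordinate axis and having $J_a\ne J_t$, Theorem 1 shows that the optimal control for a target rotation about $v$ is analytic at every angle in $(0,\pi]$.

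## VII. Conclusions

Under a two-norm bound, the time optimal rest-to-rest control of an axisymmetric rigid body jumps only in a bang-bang rotation about a principal axis. At a switch, the two rest conditions impose opposite signs on a single quantity, and only principal maneuvers satisfy both. The same conclusion holds for small rotations of any nonplanar body. There, for a non-principal axis, the jump predicted by the linearized model is replaced by a rapid continuous turn of the moment.

The global argument uses the conservation of $\mu\cdot e$, which depends on axial symmetry. Whether a body with three distinct moments can have a switching optimal maneuver of large angle, other than a principal maneuver, remains open.
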